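# FACES THAT CARRY MAXIMIZERS OF THE INFORMATION DIVERGENCE FROM AN EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

A statistic on a finite set is fixed, and the positive reference measure of the exponential family is allowed to vary. The faces of the convex support whose relative interior can contain the mean of a local maximizer of the divergence from the family are characterized. For each of them, the reference measures producing such a maximizer form a set whose codimension equals the dual defect of the face, an invariant from the theory of discriminants. The same is proved for global maximizers if the face in question is the whole convex support or has zero defect. In particular, when the statistic has positive defect, no maximizer is projectable for almost every reference measure. The defect is computed for all non-saturated hierarchical models.

*Keywords:* Kullback–Leibler divergence, exponential family, information projection, convex support, dual defect, discriminant, hierarchical model

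*AMS Subject Classification:* 94A17, 62B10, 52B35, 14M25

## 1. INTRODUCTION

Let $Z$ be a finite set and $f\colon Z\to\mathbb R^d$ a statistic. Every positive measure $\nu$ on $Z$ gives rise to the *exponential family* $\mathcal E_\nu$ of the probability measures (pm's) proportional to $e^{\langle\vartheta,f\rangle}\nu$, $\vartheta\in\mathbb R^d$. All these families share one *convex support*, the convex hull of $f(Z)$. The problem of maximizing

$$D(P\|\mathcal E_\nu)=\inf_{Q\in\mathcal E_\nu}\sum_{z\in Z}P(z)\ln\frac{P(z)}{Q(z)}$$

over the pm's $P$ was posed by Ay [2].

The $P$-mean of $f$ lies in the relative interior of exactly one face $F$ of the convex support. The set $f^{-1}(F)$ is called here the *carrier* of $P$. It is the support of the generalized reverse information projection of $P$, and $P$ is *projectable* if its carrier is $Z$. Matúš [11] discovered that the carrier $Y$ of a maximizer must be *balanced*: either $Y=Z$, or $f$ sends $Y$ and $Z\setminus Y$ into two distinct parallel hyperplanes.

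The subject of this work is the converse. Given $f$, which balanced sets do carry maximizers, and for how many measures $\nu$?

Rauh [13, Remark 5] left open when a maximizer is projectable and what support its projection has. He noted that any set with at least two elements occurs if $f$ may be chosen freely. The algorithms of [1, 13] treat one family at a time. The dependence on $\nu$ for a fixed $f$ does not seem to have been examined.

Assume throughout that $\mathcal E_\nu$ does not contain all positive pm's. Call a nonempty set $Y\subseteq Z$ *cyclic* if $f(z)$ is in the affine hull of $f(Y\setminus\{z\})$ for every $z\in Y$. A cyclic set has a *defect* $\delta(Y)\geqslant0$, computable from the rank of a matrix. For an integer-valued statistic it is the dual defect of the toric variety of $f(Y)$, so it vanishes exactly when the corresponding discriminant is nontrivial. The following is proved.

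* A set $Y$ carries a local maximizer for some $\nu$ if and only if it is balanced and cyclic. The measures $\nu$ for which it does then form a set of codimension exactly $\delta(Y)$.
* For a balanced cyclic $Y$, this codimension is the same for global maximizers if $Y=Z$ or $\delta(Y)=0$, and under a more general condition on partitions of $Y$.
* For every $\nu$, a global maximizer with carrier $Y$ lies in a polytope of global maximizers of dimension at least $\delta(Y)$. In the cases of the previous item this bound is attained.

Thus non-projectable maximizers are the rule when $\delta(Z)>0$. For global maximizers, the proper subsets of positive defect are not classified completely. They matter only for a null set of measures $\nu$, and Example 5.3 shows that they behave differently than in the local problem.

Section 2 collects notation and the facts needed about maximizers. Section 3 introduces the defect and states Theorem 3.4, on which the constructions rest. The results listed above are derived in Section 4, and Section 5 gives a closed formula for the defect of hierarchical models. The assertions of Section 3 are proved in Section 6. Earlier work is discussed further in the remarks.

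## 2. PRELIMINARIES

Real functions on a finite set are treated as vectors and multiplied pointwise. For a vector $v$, the symbols $\mathsf s(v)$, $v^+$, $v^-$ and $v|_Y$ denote its support, positive part, negative part and restriction to $Y$. Further, $v(Y)=\sum_{z\in Y}v(z)$, $\|v\|=\sum_z|v(z)|$ and $0\ln0=0$. Distances refer to this norm.

Let $T\subseteq\mathbb R^Z$ be spanned by the constants and the coordinates of $f$, and let $N=T^\perp$. By the standing assumption, $N\neq\{0\}$. The space $N_Y=\{v\in N\colon\mathsf s(v)\subseteq Y\}$ is identified with the orthogonal complement of $T|_Y$ in $\mathbb R^Y$. A nonempty set $Y$ is balanced if and only if $v(Y)=0$ for all $v\in N$, and then it is the preimage of a face. It is cyclic if and only if $Y=\mathsf s(u)$ for some $u\in N$.

The first fact is standard, see [11, Section 2].

**Fact 2.1.** The closure of $\mathcal E_\nu$ consists of the pm's $\Pi$ such that $Y=\mathsf s(\Pi)$ is the preimage of a face and $\ln(\Pi/\nu)|_Y\in T|_Y$. For each pm $P$ it contains exactly one $\Pi_P$ with $P-\Pi_P\in N$. The support of $\Pi_P$ is the carrier of $P$, and $D(P\|\mathcal E_\nu)=D(P\|\Pi_P)$. Both $\Pi_P$ and $D(P\|\mathcal E_\nu)$ are continuous in $P$.

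The second is part of [11, Theorem 5.1]. It is stated for local maximizers in [13, Theorem B].

**Fact 2.2.** If $P$ is a local maximizer of $D(\cdot\|\mathcal E_\nu)$ then its carrier is balanced and $P/\Pi_P$ is constant on $\mathsf s(P)$.

The next two lemmas are variants of results of Rauh [13] and of Matúš and Rauh [12]. Short proofs of the forms needed here are included.

For a nonzero $u\in N$ let $P_u=u^+/u^+(Z)$. Say that $\nu$ *fits* the pair $(u,\lambda)$, where $\lambda\in\mathbb R$, if the function

$$\ln\nu-\ln|u|+\lambda\,1_{\{u>0\}}$$

on $Y=\mathsf s(u)$ belongs to $T|_Y$.

**Lemma 2.3.** If $\mathsf s(u)$ is balanced and $\nu$ fits $(u,\lambda)$ then $P=P_u$ satisfies

$$\Pi_P=\frac{u^++e^\lambda u^-}{(1+e^\lambda)\,u^+(Z)},\qquad D(P\|\mathcal E_\nu)=\ln(1+e^\lambda),\tag{1}$$

and $P-\Pi_P$ is a positive multiple of $u$. Every local maximizer arises in this way.

*Proof.* The pm displayed in (1) is in the closure of $\mathcal E_\nu$, and subtracting it from $P$ gives a positive multiple of $u$. Fact 2.1 yields (1).

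Let $P$ be a local maximizer. If $P=\Pi_P$ then all pm's near $P$ are in the closure of $\mathcal E_\nu$. Two of them differ by a nonzero vector of $N$, contrary to Fact 2.1. Hence, by Fact 2.2, $P=(1+e^\lambda)\Pi_P$ on $\mathsf s(P)$ for some $\lambda\in\mathbb R$. The vector $u=P-\Pi_P$ equals $e^\lambda\Pi_P$ on $\mathsf s(P)$ and $-\Pi_P$ elsewhere. Therefore $\mathsf s(u)$ is the carrier of $P$, $P=P_u$, and $\nu$ fits $(u,\lambda)$. □

Define a positively homogeneous function on $N$ by

$$\Gamma_{\nu,\lambda}(v)=\sum_{z\in Z}v(z)\ln\frac{|v(z)|}{\nu(z)}-\frac\lambda2\,\|v\|.$$

**Lemma 2.4.** If $R$ is a pm, $v=R-\Pi_R$ and $\lambda\in\mathbb R$ then

$$D(R\|\mathcal E_\nu)\leqslant\ln(1+e^\lambda)+\Gamma_{\nu,\lambda}(v).$$

Equality implies that $R$ is a multiple of $v^+$.

*Proof.* Write $\Pi=\Pi_R$ and $t=e^\lambda$. At the points of $\mathsf s(\Pi)$,

$$R\ln\frac{R}{(1+t)\Pi}\leqslant v\ln\frac{|v|}{\Pi}-\lambda v^+ .$$

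Where $v>0$, this is the log-sum inequality for the pairs $(v,t\Pi)$ and $(\Pi,\Pi)$, with equality only if $v=t\Pi$. Where $v\leqslant0$, zero lies between the two sides, with equality only if $R=0$. Sum over $\mathsf s(\Pi)$, and use that $v$ is orthogonal to $\ln(\Pi/\nu)$ there. □

## 3. DEFECT AND STABLE VECTORS

A linear subspace $L\subseteq\mathbb R^Y$ is called a *normal space* over $Y\neq\emptyset$ if $v(Y)=0$ for all $v\in L$ and the set $L^\circ$ of its vectors without zero coordinates is nonempty. For example, $N_Y$ is a normal space when $Y$ is cyclic. Each $u\in L^\circ$ defines the symmetric bilinear form

$$q_u(v,w)=\sum_{z\in Y}\frac{v(z)w(z)}{u(z)},\qquad v,w\in L,$$

whose kernel contains $u$. Let $\varrho(L)$ be the largest rank of these forms. It is attained on an open dense subset of $L$. The *defect* of a cyclic set $Y$ is

$$\delta(Y)=\dim N_Y-1-\varrho(N_Y).$$

**Remark 3.1.** For an integer-valued $f$, the variety dual to the projective toric variety of $f(Y)$ is parametrized by the vectors $(u(z)x^{-f(z)})_{z\in Y}$, with $u$ in the complexification of $N_Y$ and $x$ in the complex torus [10]. The differential of this parametrization has corank $\dim\ker q_u$. Thus the dual variety has codimension $\delta(Y)+1$, which is the usual definition of the dual defect [9]. For real exponents see [7]. This interpretation is not used in the proofs.

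An *$L$-partition* is a partition $\pi$ of $Y$ with $v(B)=0$ for all $v\in L$ and $B\in\pi$. Each $L|_B$ is then a normal space over $B$. Let $\mathcal A_\pi$ be the algebra of the functions that are constant on the blocks, and put

$$\operatorname{cost}(\pi)=\sum_{B\in\pi}(\dim L|_B-1),\qquad K_{\pi,u}=\{g\in\mathcal A_\pi\colon gu\in L\}.$$

For $u\in L^\circ$, the space $uK_{\pi,u}$ is the kernel of the natural mapping

$$L\to\bigoplus_{B\in\pi}L|_B\big/\mathbb R\,u|_B .\tag{2}$$

It is contained in $\ker q_u$ because $q_u(gu,v)=\langle g,v\rangle=0$. Hence,

$$\dim\ker q_u\geqslant\dim K_{\pi,u}\geqslant\dim L-\operatorname{cost}(\pi),\tag{3}$$

and so $\varrho(L)\leqslant\operatorname{cost}(\pi)$. If $\varrho(L)=\operatorname{cost}(\pi)$ then $\pi$ is *optimal*.

For lattice configurations the following lemma is a theorem of Furukawa and Ito [8], in the dual form given in [4, 14]. A proof covering real statistics is included in Section 6.

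**Lemma 3.2.** Every normal space has an optimal partition that is refined by all optimal partitions.

For $u\in L^\circ$ and $x\in\mathbb R^Y$ let

$$\Phi_u(x)=\sum_{z\in Y}x(z)\ln\Big|\frac{x(z)}{u(z)}\Big|,\qquad\omega_u(x)=\sum_{z\colon u(z)x(z)<0}|x(z)|.$$

The function $\Phi_u$ is continuous, and positively homogeneous on the vectors with $x(Y)=0$. Its restriction to $L$ has the Hessian $q_v$ at $v\in L^\circ$, whatever $u$ is. This restriction vanishes together with its derivative at the positive multiples of $u$.

A vector $u\in L^\circ$ is *stable* in $L$ if every $v\in L\setminus\mathbb Ru$ satisfies

$$q_u(v,v)<0,\qquad\text{and}\qquad\Phi_u(v)<0\ \text{ whenever }\ \omega_u(v)=0.$$

If $L$ is a line then all its nonzero vectors are stable.

**Lemma 3.3.** If $u_0$ is stable in $L$ then there is $\kappa>0$ such that every $u\in L$ close enough to $u_0$ is stable and satisfies

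$$\Phi_u(x)\leqslant\kappa\,[\,\omega_u(x)+\operatorname{dist}(x,L)\,]\qquad\text{for all }x\in\mathbb R^Y\text{ with }x(Y)=0.$$

**Theorem 3.4.** If $\pi$ is an optimal partition for a normal space $L$ then there exists $u\in L^\circ$ such that $u|_B$ is stable in $L|_B$ for every $B\in\pi$.

When $\varrho(L)=\dim L-1$, the theorem turns nondegeneracy of some form $q_u$ modulo $u$ into negative definiteness of another, together with an inequality on a whole cone. The proofs in Section 6 do not use Sections 4 and 5.

## 4. CARRIERS OF MAXIMIZERS

Let $\mathcal L_Y$ and $\mathcal G_Y$ be the sets of those $\nu\in(0,\infty)^Z$ for which $Y$ is the carrier of a local, respectively global, maximizer of $D(\cdot\|\mathcal E_\nu)$. The *codimension* of such a set is $|Z|$ minus its Hausdorff dimension.

**Theorem 4.1.** The set $\mathcal L_Y$ is nonempty if and only if $Y$ is balanced and cyclic. In this case its codimension is $\delta(Y)$.

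Suppose that $Y$ is balanced and cyclic, and that some optimal partition for $N_Y$ consists of balanced subsets of $Z$. Then also $\mathcal G_Y$ has codimension $\delta(Y)$. Moreover, it contains a submanifold of this codimension such that, for each $\nu$ in the submanifold, the set of all global maximizers is a polytope of dimension $\delta(Y)$.

The supposition on partitions holds for $Y=Z$ by Lemma 3.2. It holds also when $\delta(Y)=0$, because then $\{Y\}$ is optimal.

**Theorem 4.2.** Let $\nu$ be arbitrary and $P$ a local maximizer with carrier $Y$. Then $P$ is in the relative interior of a polytope of pm's, of dimension at least $\delta(Y)$, on which $D(\cdot\|\mathcal E_\nu)$ is constant. The carriers of the relative boundary points of this polytope are proper subsets of $Y$.

*Proof.* By Lemma 2.3, $P=P_u$ where $\mathsf s(u)=Y$ is balanced and $\nu$ fits some $(u,\lambda)$. Let $\pi$ be optimal for $N_Y$ and

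$$M_u=\{gu^+\colon g\in K_{\pi,u},\ g\geqslant0,\ (gu^+)(Z)=1\}.\tag{4}$$

Every block contains a point where $u$ is positive, so $g\mapsto gu^+$ is injective on $\mathcal A_\pi$. Since $K_{\pi,u}$ contains the constants, $M_u$ is a polytope of dimension $\dim K_{\pi,u}-1$, which is at least $\delta(Y)$ by (3). Its relative interior corresponds to $g>0$ and contains $P$.

If $g>0$ then $\ln g\in\mathcal A_\pi\subseteq T|_Y$, whence $\nu$ fits $(gu,\lambda)$. Therefore (1) holds with $gu$ in place of $u$. By continuity it holds on all of $M_u$. Thus the divergence is constant on $M_u$, and the carrier of $gu^+$ is $\mathsf s(gu)$. □

*Proof of Theorem 4.1.* The necessity follows from Lemma 2.3. Let $Y$ be balanced and cyclic, and write $L=N_Y$ and $\delta=\delta(Y)$. For $u\in L^\circ$, $\lambda\in\mathbb R$, $h\in T$ and $b\in\mathbb R^{Z\setminus Y}$ define $\nu$ by

$$\ln\nu=\begin{cases}h+\ln|u|-\lambda1_{\{u>0\}}&\text{on }Y,\\ h+b&\text{on }Z\setminus Y.\end{cases}\tag{5}$$

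These are precisely the measures that fit a pair $(u,\lambda)$ with $\mathsf s(u)=Y$. By Lemma 2.3 they cover $\mathcal L_Y$.

Consider the differential of the smooth mapping $(u,\lambda,h,b)\mapsto\ln\nu$. Its range contains $T+\mathbb R^{Z\setminus Y}$, the orthogonal complement of $L$ in $\mathbb R^Z$. Modulo this subspace, the range is spanned by the functionals $q_u(v,\cdot)$, $v\in L$, and $\langle1_{\{u>0\}},\cdot\rangle$ on $L$. The former vanish at $u$ and the last one does not. Hence, the differential has rank

$$|Z|-\dim\ker q_u+1\leqslant|Z|-\delta,$$

with equality on an open dense set.

The image of a $C^\infty$ mapping of rank at most $k$ has Hausdorff dimension at most $k$ [6, Theorem 3.4.3]. Therefore $\mathcal L_Y$, and with it $\mathcal G_Y$ if nonempty, has codimension at least $\delta$. On the other hand, by the constant rank theorem, the image of any nonempty open set of parameters contains a submanifold of codimension $\delta$. It remains to find an open set of parameters for which $P_u$ is a maximizer.

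Fix an optimal partition $\pi$, with balanced blocks if possible. By Theorem 3.4 and Lemma 3.3 there are a nonempty open set $U\subseteq L^\circ$ and a constant $\kappa$ with the following properties. For all $u\in U$, the form $q_u$ has rank $\varrho(L)$, and each $u|_B$ is stable in $L|_B$ and satisfies the inequality of Lemma 3.3. Let $u\in U$, $h\in T$ and $|b|<1$ pointwise.

For $v\in N$ put $\eta(v)=\|v|_{Z\setminus Y}\|$. As $Y$ is balanced, $v(Y)=v(Z\setminus Y)=0$. It follows that $v(\{u>0\})-\frac12\|v|_Y\|=-\omega_u(v|_Y)$. It follows also, by homogeneity, that

$$\sum_{z\notin Y}v(z)\,[\,\ln|v(z)|-b(z)\,]\leqslant c_1\eta(v)$$

with $c_1$ depending only on $|Z|$. Substituting (5) in the definition of $\Gamma_{\nu,\lambda}$,

$$\Gamma_{\nu,\lambda}(v)\leqslant\Phi_u(v|_Y)-\lambda\,\omega_u(v|_Y)+(c_1-\tfrac\lambda2)\,\eta(v).\tag{6}$$

Fix a linear projection $v\mapsto\bar v$ of $N$ onto $L$. Since $\eta$ is a seminorm with kernel $L$, there is $c_2$ with $\|v-\bar v\|\leqslant c_2\eta(v)$. From now on let

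$$\lambda>\max\{\kappa,\ 2c_1+2(\kappa+2)c_2\}.$$

If $v$ is close to $u$ then $\omega_u(\bar v)=0$, and stability on the blocks gives $\Phi_u(\bar v)\leqslant0$. The partial derivatives of $\Phi_u$ are bounded by $2$ near $u$, so $\Phi_u(v|_Y)\leqslant2c_2\eta(v)$. By (6) and homogeneity, $\Gamma_{\nu,\lambda}\leqslant0$ near every positive multiple of $u$. The continuous mapping $R\mapsto R-\Pi_R$ sends $P_u$ to such a multiple. By Lemmas 2.3 and 2.4, $P_u$ is a local maximizer with carrier $Y$. This proves the first part.

Suppose now that the blocks of $\pi$ are balanced. Then $v(B)=0$ for all $v\in N$ and $B\in\pi$, so Lemma 3.3 applies to each $v|_B$. Summing over the blocks and using (6),

$$\Gamma_{\nu,\lambda}(v)\leqslant(\kappa-\lambda)\,\omega_u(v|_Y)+(c_1+\kappa c_2-\tfrac\lambda2)\,\eta(v)\leqslant0,\qquad v\in N.$$

Hence, $P_u$ is a global maximizer. By the proof of Theorem 4.2, so are all points of the polytope (4).

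Conversely, let $R$ be a global maximizer and $v=R-\Pi_R$. By Lemma 2.4, $\Gamma_{\nu,\lambda}(v)=0$ and $R$ is a multiple of $v^+$. The last display forces $v\in L$ and $\omega_u(v)=0$, and then (6) gives $\Phi_u(v)\geqslant0$. By stability, each $v|_B$ is a nonnegative multiple of $u|_B$. Thus $R\in M_u$. Finally, (3) is tight for $u\in U$, so $M_u$ has dimension $\delta$. □

Call a set *regular* if it is balanced, cyclic and of zero defect.

**Corollary 4.3.**

(i) For Lebesgue almost every $\nu$, all local maximizers have regular carriers. Every regular set carries the unique global maximizer for a nonempty open set of measures $\nu$.

(ii) For every $\nu$, the carrier of a global maximizer contains a regular set that carries a global maximizer.

(iii) A projectable global maximizer exists for some $\nu$ if and only if $Z$ is cyclic. Such measures $\nu$ then form a set of codimension $\delta(Z)$.

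(iv) A non-projectable global maximizer exists for some $\nu$ if and only if a proper subset of $Z$ is regular.

*Proof.* Assertions (i) and (iii) follow from Theorem 4.1. For (ii), take an inclusion-minimal carrier of a global maximizer inside the given one. By Theorem 4.2 its defect cannot be positive. Assertion (iv) follows from (i) and (ii). □

**Remark 4.4.** Let $Z$ be cyclic with $\delta(Z)>0$. The rank computation for (5) alone shows that some $\nu$ has no projectable maximizer. Since a maximizer exists, Fact 2.2 puts $f(Z)$ into two distinct parallel hyperplanes. Thus the optimality conditions of [11] contain a proof of the known theorem that dual defective configurations have a Cayley structure, for which see [8].

**Example 4.5.** In logistic regression with covariates $x_1,\dots,x_n\in\mathbb R^p$, take $Z=\{1,\dots,n\}\times\{0,1\}$ and $f(j,y)=(e_j,yx_j)$, where $e_j$ is the $j$th unit vector. The space $N$ consists of the vectors with $v(j,1)=-v(j,0)$ and $\sum_jv(j,1)x_j=0$. The cyclic sets are $J\times\{0,1\}$, where $J$ is a union of minimal linearly dependent subfamilies of the covariates. The partition of such a set into pairs has balanced blocks and zero cost. Hence, it carries a global maximizer in codimension $|J|-\operatorname{rank}\{x_j\}_{j\in J}-1$, and it is regular exactly when $J$ is minimal dependent.

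## 5. HIERARCHICAL MODELS

In this section $Z=Z_1\times\dots\times Z_n$ with $r_i=|Z_i|\geqslant2$. Let $\Delta$ be a nonempty family of proper subsets of $\{1,\dots,n\}$ that is closed under taking subsets. Let $\mathcal A_I$ be the algebra of the functions depending only on the coordinates in $I$. The statistic of the *hierarchical model* is any $f$ with $T=\sum_{I\in\Delta}\mathcal A_I$. Put

$$r_I=\prod_{i\in I}r_i,\qquad k_J=\prod_{j\in J}(r_j-1).$$

**Theorem 5.1.** For a hierarchical model, $Z$ is cyclic and

$$\delta(Z)=\max_{I\in\Delta}\Big[\,r_I-1-\sum_{J\in\Delta,\ J\cup I\notin\Delta}k_J\,\Big].\tag{7}$$

Consequently, the reference measures that admit a projectable global maximizer form a nonempty set of codimension (7).

*Proof.* The product of the symmetric groups of the sets $Z_i$ acts transitively on $Z$ and preserves $N\neq\{0\}$. Hence $Z$ is cyclic.

Under this action, $\mathbb R^Z$ is the direct sum of pairwise non-isomorphic irreducible subspaces $W_J$, $J\subseteq\{1,\dots,n\}$, with $\dim W_J=k_J$. Here $W_J$ is the tensor product of the zero-sum functions on $Z_j$ for $j\in J$ and the constants on the other factors. The space $N$ is the sum of $W_J$ over $J\notin\Delta$.

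Below, a product of two spaces means the span of the pointwise products. Such products are computed factor by factor. The square of the space of zero-sum functions on $Z_j$ is $\mathbb R^{Z_j}$ if $r_j\geqslant3$, and consists of the constants if $r_j=2$.

An $N$-partition with algebra $\mathcal A$ has the cost $\dim\mathcal AN-\dim\mathcal A$. For $I\in\Delta$, the space $\mathcal A_IN$ is the sum of $W_J$ over $J\cup I\notin\Delta$. Hence, the bracket in (7) is $\dim N-1$ minus the cost of the partition given by $\mathcal A_I$. It suffices to show that the algebra $\mathcal A$ of the coarsest optimal partition is one of the algebras $\mathcal A_I$.

This partition is unique by Lemma 3.2, so $\mathcal A$ is invariant, and thus a sum of some spaces $W_J$. Let $I$ be the set of those $i$ with $W_{\{i\}}\subseteq\mathcal A$. Then $\mathcal A_I\subseteq\mathcal A\subseteq T$, and $I\in\Delta$. If $W_J\subseteq\mathcal A$, $j\in J$ and $r_j\geqslant3$ then $W_{\{j\}}\subseteq W_JW_J$, so $j\in I$. It follows that

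$$\mathcal A=\bigoplus_{J\in\mathcal H}\mathcal A_IW_J ,$$

where $\mathcal H$ is a family of sets of binary coordinates outside $I$. It contains no singleton and is a group under the symmetric difference, written $+$. Let $I'$ be the union of its members, and assume that $I'\ne\emptyset$.

Let $\mathcal F$ consist of the sets $J$ disjoint from $I$ with $J\cup I\notin\Delta$. Among the sets disjoint from $I$, this family is closed under taking supersets. The costs belonging to $\mathcal A_I$ and $\mathcal A$ are, respectively,

$$r_I\Big(\sum_{J\in\mathcal F}k_J-1\Big)\qquad\text{and}\qquad r_I\Big(\sum_{J\in\mathcal F+\mathcal H}k_J-|\mathcal H|\Big).$$

The first partition is strictly coarser, so it is not optimal. Therefore,

$$|(\mathcal F+\mathcal H)\setminus\mathcal F|<|\mathcal H|-1.\tag{8}$$

Call a coset $\mathcal C$ of $\mathcal H$ *inner* if it meets $\mathcal F$, and *exposed* if it is inner but $\mathcal C+\{i\}$ is not inner for some $i\in I'$. In the latter case the members of $\mathcal C$ that omit $i$ lie outside $\mathcal F$, being subsets of members of $\mathcal C+\{i\}$. They form one half of $\mathcal C$. By (8), at most one coset is exposed.

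Suppose that $\mathcal C$ is exposed, with $i$ as above, and that $\mathcal C+\{j\}$ is inner for some $j\in I'$. This coset differs from $\mathcal C$, so it is not exposed, and $\mathcal C+\{j\}+\{i\}$ is inner. The last coset is exposed, as adding $\{j\}$ shows, so it equals $\mathcal C$. Then $\mathcal C+\{j\}=\mathcal C+\{i\}$, which is absurd. Thus none of the cosets $\mathcal C+\{j\}$, $j\in I'$, is inner, and every member of $\mathcal C\cap\mathcal F$ contains $I'$. At most one member of $\mathcal C$ contains $I'$, which contradicts (8).

Hence no coset is exposed. This means that $\mathcal A_{I\cup I'}N=\mathcal AN$. Since $\mathcal AN$ is orthogonal to the constants, $\mathcal A_{I\cup I'}$ defines an $N$-partition. This algebra is strictly larger than $\mathcal A$, so its cost is smaller, which is impossible. Therefore $I'=\emptyset$ and $\mathcal A=\mathcal A_I$. The last assertion follows from Corollary 4.3 (iii). □

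**Remark 5.2.** For the independence model, (7) is the largest of $0$ and the numbers $(r_i-1)-\sum_{j\neq i}(r_j-1)$. Its vanishing is the classical condition for the existence of a hyperdeterminant [9, Chapter 14]. For three variables with all pairwise interactions, (7) gives $0$ for the formats $3\times3\times3$ and $3\times3\times4$, and $1$ for $3\times4\times4$. In the last format, almost no reference measure admits a projectable local maximizer.

**Example 5.3.** Consider the independence model for two variables with $r_1\leqslant r_2$. The balanced sets are the rectangles $Z_1\times B$ and $A\times Z_2$. A rectangle $A\times B$ is cyclic when both sides have at least two elements, and by (7) its defect is $\big||A|-|B|\big|$. By Theorem 4.1, all balanced cyclic rectangles carry local maximizers.

The regular sets are the squares $Z_1\times B$ with $|B|=r_1$. By Corollary 4.3 (ii), a global maximizer must be carried by some $Z_1\times B$ with $|B|\geqslant r_1$. For such a set the partition into the columns $Z_1\times\{j\}$ is optimal and has balanced blocks. Hence, it does carry global maximizers, in codimension $|B|-r_1$.

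In particular, for square tables every global maximizer is projectable, whatever the reference measure. A $2\times3$ rectangle in a $3\times3$ table carries local maximizers but never global ones. Thus the supposition on partitions in Theorem 4.1 cannot be dropped.

For the counting measure, the global maximizers found by Ay and Knauf [3] fill polytopes of dimension $r_2-r_1$. By Theorem 4.2, a polytope of at least this dimension is present for any reference measure that has a projectable global maximizer.

## 6. PROOF OF THEOREM 3.4

Throughout, $L$ is a normal space over $Y$. The two lemmas of Section 3 are proved first.

*Proof of Lemma 3.2.* Choose $u\in L^\circ$ such that $q_u$ has the largest possible rank and, for every $L$-partition $\pi$, so does the mapping $g\mapsto gu+L$ from $\mathcal A_\pi$ to $\mathbb R^Y/L$. These are finitely many open dense conditions. Let $K=\{g\in\mathbb R^Y\colon gu\in\ker q_u\}$, and let $\pi$ be the coarsest partition on whose blocks all $g\in K$ are constant. Then $K$ contains the constants and generates the algebra $\mathcal A_\pi$.

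The next step is the classical argument showing that a gradient mapping of constant rank has flat fibres. The mapping $x\mapsto\langle\ln|x|,\cdot\rangle$ from $L^\circ$ to the dual space of $L$ has the differential $v\mapsto q_x(v,\cdot)$, whose rank is constant near $u$. A neighbourhood of $u$ is therefore mapped onto a submanifold, and the fibre through $u$ is a submanifold with the tangent spaces $\ker q_x$. By symmetry of $q_x$, each of these is the annihilator of the tangent space to the image at the common image point. So they coincide, and near $u$ the fibre is $u+\ker q_u$.

Consequently, $\ln(1+\varepsilon g)\in L^\perp$ for $g\in K$ and small $\varepsilon$. Expanding in $\varepsilon$, all powers of $g$ belong to $L^\perp$. Taking $g$ with distinct values on distinct blocks gives $\mathcal A_\pi\subseteq L^\perp$. Thus $\pi$ is an $L$-partition and $K=K_{\pi,u}$.

For $v\in L$, the mapping $g\mapsto gv+L$ sends the kernel $K$ of $g\mapsto gu+L$ into the range of the latter mapping. Otherwise the rank at $u+\varepsilon v$ would be larger than at $u$. Hence, the space $L+\mathcal A_\pi u$ is closed under multiplication by $K$, and so by $\mathcal A_\pi$. It then contains each $L|_B$, extended by zero. Therefore (2) is onto, (3) is tight, and $\pi$ is optimal.

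For any optimal $\pi'$, (3) is tight at $u$ as well. Thus $K=K_{\pi',u}\subseteq\mathcal A_{\pi'}$, and $\pi'$ refines $\pi$. □

The following observation is used twice.

(∗) If $\varphi$ and $\psi\geqslant0$ are continuous on a compact set and $\varphi<0$ wherever $\psi=0$, then $\varphi-\kappa\psi<0$ for all large $\kappa$.

**Lemma 6.1.** Let $H$ be an affine hyperplane of $L$ that misses the origin, and $H_0$ the parallel linear subspace. Let $V\subseteq H\cap L^\circ$ be convex and open in $H$, with $q_v$ negative definite on $H_0$ for all $v\in V$. If $V$ contains a positive multiple of $u$ then $q_u(v,v)<0$ for $v\in L\setminus\mathbb Ru$, and $\Phi_u<0$ on the closure of $V$ except at that multiple.

*Proof.* The first assertion holds because $L=H_0\oplus\mathbb Ru$ and $u\in\ker q_u$. The function $\Phi_u$ is strictly concave on $V$ and vanishes with its derivative at the multiple of $u$. It therefore strictly decreases along each segment from this point to a point of the closure of $V$. □

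*Proof of Lemma 3.3.* Take any $H$ through $u_0$ as in Lemma 6.1. By continuity, a small neighbourhood $V$ of $u_0$ in $H$ satisfies its assumptions, and contains a positive multiple of each $u$ close to $u_0$. For these $u$ also $\omega_u=\omega_{u_0}$. By homogeneity it suffices to consider $x$ in the sphere

$$\Sigma=\{x\in\mathbb R^Y\colon x(Y)=0,\ \|x\|=\|u_0\|\}.$$

Let $V'$ be a sufficiently small open neighbourhood of $u_0$ in $\Sigma$. For $x\in V'$, a nearest point $\bar x$ of $L$ is a positive multiple of a point of $V$, so $\Phi_u(\bar x)\leqslant0$. Between $x$ and $\bar x$ the partial derivatives of $\Phi_u$ are bounded by $2$, provided $u$ is close to $u_0$. Hence, $\Phi_u(x)\leqslant2\operatorname{dist}(x,L)$ on $V'$.

On $\Sigma\setminus V'$, stability of $u_0$ and (∗) give $\kappa\geqslant2$ such that the asserted inequality is strict for $u=u_0$. By compactness it remains strict there for $u$ close to $u_0$. This strict inequality and Lemma 6.1 show also that $u$ is stable. □

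Two points of $Y$ are in the same *layer* if their coordinate functionals on $L$ are proportional. For a layer $X\neq Y$, the space $L'=\{v\in L\colon v|_X=0\}$ is a hyperplane of $L$. No coordinate outside $X$ vanishes identically on it, so $L'$ is a normal space over $Y\setminus X$.

The next lemma is the inductive step behind the non-splitting flags of Curran and Cattani [5], see also [4, 14]. Here it is obtained from a residue.

**Lemma 6.2.** If $\varrho(L)\geqslant1$ then there is a layer $X$ such that $v(X)$ does not vanish identically on $L$ and $\varrho(L')\geqslant\varrho(L)-1$.

*Proof.* For each layer $X$ let $\ell_X$ be one of its coordinate functionals, and write $v(X)=a_X\ell_X(v)$. Then

$$q_u(v,w)=\sum_X\frac{a_X}{\ell_X(u)}\,\ell_X(v)\ell_X(w).$$

Let $E\subseteq L$ be a subspace of dimension $\varrho(L)$ on which some $q_u$ is nondegenerate. The determinant of $q_u$ on $E$ is a nonzero rational function of $u$, homogeneous of negative degree. It is not a polynomial, so it has a pole along some hyperplane $\ell_X=0$. Necessarily $a_X\neq0$ and $\ell_X$ is nonzero on $E$.

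Take a basis of $E$ whose vectors, except the last, span $E\cap L'$. The term of $X$ enters only the last diagonal entry. Up to a nonzero constant, the determinant is therefore $\Theta(u)/\ell_X(u)$ plus a function without a pole along $L'$. Here $\Theta(u)$ is the determinant on $E\cap L'$ of the sum of the remaining terms. Since there is a pole, $\Theta$ does not vanish identically on $L'$. Thus $\varrho(L')\geqslant\dim(E\cap L')=\varrho(L)-1$. □

**Lemma 6.3.** Let $X$ be a layer and $w\in L$ satisfy $w(X)=-1$. If $u'$ is stable in $L'$ then $u_\varepsilon=u'+\varepsilon w$ is stable in $L$ for all small $\varepsilon>0$.

*Proof.* Put $Y'=Y\setminus X$ and $\tau(v)=-v(X)=v(Y')$. Then $v|_X=\tau(v)\,w|_X$ for $v\in L$, and $w$ has no zero on $X$. For small $\varepsilon>0$ the vectors $u_\varepsilon$ lie in $L^\circ$ and have a common sign pattern $\sigma$. On the cone $C=\{v\in L\colon\sigma v\geqslant0\}$ the functional $\tau$ is nonnegative. Let

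$$H=\Big\{v\in L\colon\sum_{z\in Y'}\sigma(z)v(z)=\|u'\|\Big\}.$$

The set $C\cap H$ is compact, contains $u'$, and meets each ray of $C$.

For $v\in L^\circ$ and $x\in L$,

$$q_v(x,x)=\sum_{z\in Y'}\frac{x(z)^2}{v(z)}-\frac{\tau(x)^2}{\tau(v)}.$$

With $u'$ in place of $v$, the sum over $Y'$ is negative definite on $H_0\cap\ker\tau=H_0\cap L'$, by stability of $u'$. By (∗) it becomes negative definite on $H_0$ when a large multiple of $\tau(x)^2$ is subtracted. Hence, there is an open ball $O$ around $u'$ such that $V=\{v\in O\cap H\colon\tau(v)>0\}$ satisfies the assumptions of Lemma 6.1. The set $V$ does not depend on $\varepsilon$, and contains a positive multiple of $u_\varepsilon$ when $\varepsilon$ is small. Its closure contains $O\cap C\cap H$.

It remains to show that $\Phi_{u_\varepsilon}<0$ on the compact set $(C\cap H)\setminus O$. There, with $\tau=\tau(v)$,

$$\Phi_{u_\varepsilon}(v)=\sum_{z\in Y'}v(z)\ln\frac{v(z)}{u_\varepsilon(z)}-\tau\ln\tau+\tau\ln\varepsilon.$$

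As $\varepsilon$ decreases to zero, the first two terms converge uniformly to a continuous function $\varphi$. Where $\tau=0$, this function equals $\Phi_{u'}(v)$, which is negative by stability of $u'$. By (∗), $\varphi-\kappa\tau$ has a negative maximum for some $\kappa$. Since $\tau\ln\varepsilon\leqslant-\kappa\tau$ for small $\varepsilon$, the assertion follows. □

*Proof of Theorem 3.4.* The proof is by induction on $\varrho(L)=\operatorname{cost}(\pi)$. If this number is zero then every $L|_B$ is a line, and any $u\in L^\circ$ will do.

Otherwise take $X$ and $L'$ from Lemma 6.2. The nonempty sets $B\setminus X$, $B\in\pi$, form an $L'$-partition $\pi'$. The blocks of $\pi$ are of three kinds.

* If $B\subseteq X$ then $L|_B$ is a line, and $B$ contributes to neither cost.
* If $B$ is disjoint from $X$ then $L'|_B\subseteq L|_B$.
* If $B$ meets both $X$ and $Y\setminus X$ then $\dim L'|_{B\setminus X}\leqslant\dim L|_B-1$.

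Since $v(X)$ is not identically zero on $L$, there are a block $B_0$ and $w\in L$ with $w(B_0\cap X)=-1$. As $w(B_0)=0$, this block is of the third kind. Hence,

$$\operatorname{cost}(\pi')\leqslant\operatorname{cost}(\pi)-1=\varrho(L)-1\leqslant\varrho(L')\leqslant\operatorname{cost}(\pi'),$$

and equality holds throughout. Thus $\pi'$ is optimal for $L'$, and $L'|_B=L|_B$ for all blocks of the second kind. Moreover, $B_0$ is the only block of the third kind, and $L'|_{B_0\setminus X}$ is the whole hyperplane of $L|_{B_0}$ that vanishes on the layer $B_0\cap X$.

By induction there is $u'\in L'$ whose restrictions to the blocks of $\pi'$ are stable. Let $u=u'+\varepsilon w$ with a small $\varepsilon>0$. Then $u\in L^\circ$. Its restriction to $B_0$ is stable by Lemma 6.3, and its restrictions to the blocks of the second kind are stable by Lemma 3.3. On a block of the first kind it is a nonzero vector of a line, hence stable. □
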